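\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sabs}{sabs}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ub}{\overline{U}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Spurious global optima that survive grid refinement: Analysis of a semi-implicit discretization of the shallow water equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the global optimum of the semi-implicit shallow water model of Baayen, Piovesan, and VanderWees approaches that of the differential equations as the grid is refined. We prove that it need not, even when the scheme is stable, the objective is convex, and the exact optimal control is unique and generates a smooth subcritical flow. For level control at a gate, an explicit inequality in the Froude and Courant numbers implies that a chattering gate outperforms every entropy solution by a margin independent of the grid size. The inequality is met, for every subcritical inflow, by quadratic tracking with a water price at all small Courant numbers. For least-squares level control along the whole reach, we obtain a similar gap from a discrete bore that loses momentum. On these problems, no solver can be both globally optimal on every grid and convergent under refinement.
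\end{abstract}

\section{Introduction}

Baayen, Piovesan, and VanderWees \cite{BPV} propose a continuation method for the global optimization of rivers and canals. To keep their homotopy free of singular points, they evaluate the cross section in the pressure term, and all of the convective acceleration, at the previous time step. The resulting scheme is consistent but does not conserve momentum, and its authors limit its scope to smooth subcritical flow. A global optimizer, however, compares all controls, including those that vary on the scale of the grid.

In this paper, we ask whether this matters. \emph{If the true optimal flow is smooth and subcritical, does the discrete global optimum converge to it?} The answer is negative for both types of objective that have been used with the scheme: level control at a gate \cite{BP}, and level control along the reach \cite{BPV}. We solve the continuous problem globally, among all entropy solutions, and then construct discrete flows whose cost is lower by a fixed amount on all fine grids.

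The results of \cite{BPV,BP} concern a fixed grid, and we do not rely on them. Convergence of discrete minimizers or adjoints is known for suitable conservative discretizations of scalar conservation laws \cite{CPZ,SSUM}. It is also known that optimization can spoil a convergent discretization, as happens with some Runge--Kutta methods \cite{Hager}, with exact controls of linear waves \cite{Zuazua}, and with discretized control bounds \cite{WW}. The two works closest to ours are those of Hou and LeFloch \cite{HL} and Autran \cite{Autran}. The first shows that non-conservative schemes converge to wrong solutions when the flow being approximated contains shocks. The second shows that a time-lagged reward in a harvesting model favors alternating controls, but there the effect is $O(\Delta t)$ and the optimal values converge. In our examples the flow being approximated is smooth, even constant, and the error does not tend to zero. We know of no earlier result of this kind for a hyperbolic system.

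Section \ref{sec:background} sets up the two optimization problems. Section \ref{sec:stability} provides estimates that turn approximate discrete flows into exact ones. Section \ref{sec:gate} treats level control at a gate (Theorem \ref{thm:gate}), and Section \ref{sec:reach} treats level control along the reach (Theorem \ref{thm:reach}).

\section{Background}\label{sec:background}

\subsection{The shallow water equations}

We consider a rectangular channel $0<x<L$ over a horizon $0<t<T$. The state $U=(h,q)$ consists of the depth and the discharge per unit width, and $v=q/h$ is the velocity. Units are chosen so that gravity and the initial depth equal one. The initial state is the uniform flow $\Ub=(1,F)$, where $F$ is the signed Froude number. The equations are
\begin{equation}\label{eq:sv}
h_t+q_x=0,\qquad q_t+\Pi(U)_x=\mathcal F(U),\qquad \Pi(U):=\frac{q^2}{h}+\frac{h^2}{2},
\end{equation}
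with
\[
\mathcal F(U):=\nu\bigl(h\,\Theta(1,F)F-\Theta(h,q)\,q\bigr),\qquad \Theta(h,q):=\frac{P(h)\sabs q}{h^2}.
\]
Here $P$ is the wetted perimeter, $\sabs$ is the smooth positive approximation of the absolute value used in \cite{BPV}, and $\nu\in[0,1]$ is proportional to the inverse square of the Ch\'ezy coefficient. The first term of $\mathcal F$ is the bed slope that balances friction at $\Ub$.

The control is the discharge through a gate at $x=0$, with bounds $q_-\le q\le q_+$. The discharge at $x=L$ is fixed at $F$. The gate is thus an inlet if $F>0$ and an outlet if $F<0$.

\subsection{Entropy solutions}

We allow the continuous problem to use bores, so that a gap cannot be attributed to a smoothness restriction. Fix any compact set $\mathcal K\subset\{h>0\}$ with $\Ub$ in its interior.

\begin{definition}
An \emph{admissible flow} is a weak solution of \eqref{eq:sv} with values in $\mathcal K$ that satisfies $\eta_t+\psi_x\le\eta_q\mathcal F$ for every convex entropy $\eta$ with flux $\psi$, and that has strong $L^1$ traces with $U(\cdot,0)=\Ub$, $q(0,\cdot)\in[q_-,q_+]$, and $q(L,\cdot)=F$.
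\end{definition}

By Lions, Perthame, and Tadmor \cite{LPT}, every convex $C^1$ function $g$ yields a convex entropy and its flux through
\begin{equation}\label{eq:lpt}
(\eta,\psi)=h\int_{-1}^1\bigl(1,\;v+\sqrt h\,z\bigr)\,g\bigl(v+2\sqrt h\,z\bigr)\sqrt{1-z^2}\,dz.
\end{equation}
We also use the relative energy \cite{Dafermos} and its flux,
\[
\bar\eta=\tfrac12h(v-F)^2+\tfrac12(h-1)^2,\qquad \bar\psi=F\bar\eta+\tfrac12h(v-F)^3+h(v-F)(h-1).
\]
Fix $\Lambda$ such that $|v|+\sqrt h\le\Lambda$ and $|\bar\psi|\le\Lambda\bar\eta$ on $\mathcal K$. If $\nu=0$, integration of the inequality for $\bar\eta$ shows that every admissible flow satisfies
\begin{equation}\label{eq:speed}
U=\Ub\quad\text{for }\Lambda t<x<L-\Lambda t.
\end{equation}

\subsection{The semi-implicit discretization}

Let $\Delta x=L/N$, $\Delta t=\sigma\Delta x$, and $n=\lfloor T/\Delta t\rfloor$. The Courant number $\sigma>0$ stays fixed as $N\to\infty$. The staggered grid carries depths $h_1,\dots,h_N$ and discharges $q_0,\dots,q_N$. Put
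\[
(Dq)_i=q_i-q_{i-1},\qquad (Gh)_i=h_{i+1}-h_i,\qquad \hat h_i=\tfrac12(h_i+h_{i+1}),\qquad v_i=q_i/\hat h_i.
\]
At the end of its homotopy, the scheme of \cite{BPV} reads, for $j=1,\dots,n$,
\begin{align}
h_i^j-h_i^{j-1}+\sigma(Dq^j)_i&=0, &&1\le i\le N,\label{eq:mass}\\
q_i^j-q_i^{j-1}+\sigma e_i^{j-1}+\sigma\hat h_i^{j-1}(Gh^j)_i&=\Delta t\,\mathcal F_i^j, &&1\le i<N.\label{eq:mom}
\end{align}
The convective and source terms are
\begin{align*}
e_i&=2v_i\bigl(s(q_i)(Dq)_i+(1-s(q_i))(Dq)_{i+1}\bigr)-v_i^2(Gh)_i,\\
\mathcal F_i^j&=\nu\bigl(\hat h_i^{j-1}\Theta(1,F)F-\Theta(\hat h_i^{j-1},q_i^{j-1})\,q_i^j\bigr),
\end{align*}
and $s(q)=1/(1+e^{-Kq})$ is the smoothed upwind switch. A \emph{discrete flow} is a solution with positive depths, $U^0=\Ub$, $q_0^j\in[q_-,q_+]$, and $q_N^j=F$. The uniform flow is one. The paper \cite{BPV} also admits levels below the bed. This does not affect us, since we bound the discrete infimum from above using flows close to $\Ub$.

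The following assumptions are in force throughout:
\begin{itemize}
\item[SUB] $0<|F|<1$ and $q_-<F<q_+\le1$.
\item[STB] $(3F^2-1)\,\sigma<2|F|$.
\item[LEN] $L\ge3\Lambda T$.
\item[UPW] The steepness $K$ is fixed and sufficiently large, depending on $F$, $\sigma$, and the function $f$ of Section \ref{sec:gate}.
\end{itemize}

Condition SUB says that the initial flow is subcritical. The bounds $q_\pm$ may be arbitrarily close to $F$. Condition STB makes the scheme linearly stable (Lemma \ref{lem:energy}), and holds at every Courant number if $|F|\le1/\sqrt3$. Condition LEN keeps the two ends of the channel from interacting. Condition UPW is the intended regime of the smoothing: in the example of \cite{BPV}, the switch is within $e^{-1000}$ of a step function at the initial discharge.

Below, $c$ and $C$ denote positive constants that do not depend on $N$, $i$, $j$, or $\nu$, and $\|\cdot\|$ is the unweighted Euclidean norm.

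\section{Stability analysis of the discretization}\label{sec:stability}

Following an idea of Strang \cite{Strang}, we compare a solution $U$ of the scheme with an explicit approximation $W$. Throughout this section, $W$ satisfies \eqref{eq:mass}--\eqref{eq:mom} up to a residual $R^j$ and has the same boundary discharges as $U$. The entries of $U^{j-1}$, $W^{j-1}$, and $W^j$ lie within $1/2$ of those of $\Ub$. We write
\[
V=(a,b):=U-W,\qquad \delta V:=V^j-V^{j-1},
\]
so that $b_0=b_N=0$.

\begin{lemma}\label{lem:step}
The scheme determines $U^j$ uniquely, and $\|V^j\|\le C_1(\|V^{j-1}\|+\|R^j\|)$ for a constant $C_1\ge1$.
\end{lemma}

\begin{proof}
The equations are linear in $U^j$. Subtracting those for $W$ gives the square system
\[
a^j+\sigma Db^j=y,\qquad \gamma_ib_i^j+\sigma\hat h_i^{j-1}(Ga^j)_i=z_i,
\]
with $\gamma_i\ge1$ and $\|y\|+\|z\|\le C(\|V^{j-1}\|+\|R^j\|)$. Multiply by $a_i^j$ and $b_i^j/\hat h_i^{j-1}$, respectively, and sum. The terms with $\sigma$ cancel because $\langle Ga,b\rangle=-\langle a,Db\rangle$. Hence $\|V^j\|\le C(\|y\|+\|z\|)$, which proves both claims.
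\end{proof}

Let $s=s(F)$ and $(D_sb)_i=s(Db)_i+(1-s)(Db)_{i+1}$. Define $\varrho=(\varrho^h,\varrho^q)$ as the residual of $V$ in the scheme linearized at $\Ub$:
\begin{equation}\label{eq:lin}
\delta a+\sigma Db^j=\varrho^h,\qquad
\delta b+\sigma\bigl(2FD_sb^{j-1}-F^2Ga^{j-1}+Ga^j\bigr)=\varrho^q.
\end{equation}
Let $[V]_i$ be the largest modulus of an entry of $V$ at the nodes $i-1,i,i+1$ and the times $j-1,j$. Let $[\nabla V]_i$ be the largest modulus of a difference $Ga$ or $Db$ formed from these entries.

\begin{lemma}\label{lem:rem}
We have $|\varrho_i|\le|R_i^j|+C\bigl([W-\Ub]_i+N^{-1}+[\nabla V]_i\bigr)[V]_i$.
\end{lemma}

\begin{proof}
The mass balance is linear, and the source term contributes $O([V]_i/N)$. Every other nonlinear term has the form $B(U)\nabla U$, where $B$ is a smooth function of entries at time $j-1$ and $\nabla U$ is one spatial difference. The claim follows from
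\[
B(U)\nabla U-B(W)\nabla W-B(\Ub)\nabla V=(B(U)-B(W))\nabla W+(B(U)-B(\Ub))\nabla V.\qedhere
\]
\end{proof}

The next lemma shows that the linearized scheme dissipates the quantity
\[
\cD:=\|\delta V\|^2+\|Db^j\|^2+\|Ga^j\|^2+(a_1^j)^2.
\]
The last term will let us absorb perturbations that stay near the gate for the entire horizon.

\begin{lemma}\label{lem:energy}
There is a quadratic form $E$ with $c\|V\|^2\le E(V)\le C\|V\|^2$ such that
\[
E(V^j)-E(V^{j-1})+c\,\cD\le C\Bigl(N^{-1}\|V^j\|^2+\sum_i|\varrho_i||V_i^j|+\|\varrho\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
We omit the index $j$, and write $\mathcal E$ for the expression in parentheses on the right. Let $E_0=\frac12(1-F^2)\|a\|^2+\frac12\|b\|^2$. Take the scalar products of \eqref{eq:lin} with $(1-F^2)a$ and $b$. Since $\langle D_sb,b\rangle=(s-\frac12)\|Db\|^2$, we obtain
\begin{multline*}
\delta E_0+\tfrac12\|\delta b\|^2+\tfrac12(1-F^2)\|\delta a\|^2+\sigma F(2s-1)\|Db\|^2\\
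-2\sigma F\langle D_s\delta b,b\rangle-\sigma F^2\langle\delta a,Db\rangle\le C\mathcal E.
\end{multline*}
Summation by parts gives $|\langle D_s\delta b,b\rangle|\le\|\delta b\|\|Db\|$. After substituting $\delta a=-\sigma Db+\varrho^h$, the terms following $\delta E_0$ are at least
\[
\tfrac12\|\delta b\|^2-2\sigma|F|\|\delta b\|\|Db\|+\bigl(\tfrac12\sigma^2(1+F^2)+\sigma F(2s-1)\bigr)\|Db\|^2-C\|\varrho\|\|Db\|.
\]
The quadratic form in $\|\delta b\|$ and $\|Db\|$ is positive definite if $(3F^2-1)\sigma<2F(2s-1)$. This holds by STB and UPW, because $F(2s-1)\to|F|$ as $K\to\infty$.

The second equation of \eqref{eq:lin} can be written as
\begin{equation}\label{eq:lin2}
\delta b=-\sigma\bigl(2FDb+(1-F^2)Ga\bigr)+\sigma Gz+\varrho^q,
\end{equation}
where $z_i=2F\bigl(s\,\delta b_{i-1}+(1-s)(\delta b_i-(Db)_i)\bigr)-F^2\delta a_i$. Thus $\|\delta a\|$, $\|z\|$, and $\|Ga\|$ are at most $C(\|\delta b\|+\|Db\|+\|\varrho\|)$. With $\cD_0=\cD-a_1^2$, we conclude that
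\begin{equation}\label{eq:E0}
\delta E_0+c\,\cD_0\le C\mathcal E.
\end{equation}

To recover $a_1^2$, let $\ell_i=1-i/N$ and $E_1=\sum_i\ell_i(a_ib_i-Fa_i^2)$. By the first equation of \eqref{eq:lin} and by \eqref{eq:lin2},
\begin{align*}
\delta E_1&=\sum_i\ell_i\bigl((b_i-2Fa_i)\delta a_i+a_i\delta b_i\bigr)+O(\cD_0)\\
&=-\sigma\sum_i\ell_i\bigl(b_i(Db)_i+(1-F^2)a_i(Ga)_i-a_i(Gz)_i\bigr)+O(\cD_0+\mathcal E).
\end{align*}
Summing by parts, with $b_0=0$ and $\ell_N=0$, gives
\begin{align*}
\textstyle\sum_i\ell_ib_i(Db)_i&=O(\cD_0+\mathcal E),\\
\textstyle\sum_i\ell_ia_i(Ga)_i&=-\tfrac12\ell_1a_1^2+O(\cD_0+\mathcal E),\\
\textstyle\bigl|\sum_i\ell_ia_i(Gz)_i\bigr|&\le\bigl(|a_1|+\|Ga\|+\|a\|/N\bigr)\|z\|.
\end{align*}
Since $\|z\|^2\le C\cD_0$, it follows that $\delta E_1\ge c\,a_1^2-C(\cD_0+\mathcal E)$. In view of \eqref{eq:E0}, the form $E=E_0-c'E_1$ has the required properties for a small constant $c'>0$.
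\end{proof}

\section{Application to level control at a gate}\label{sec:gate}

In this section the continuous and discrete objectives are
\[
J=\int_0^Tf(U(0,t))\,dt,\qquad J_N=\Delta t\sum_{j=1}^nf(h_1^j,q_0^j).
\]
Their infima are taken over admissible flows and discrete flows, respectively. We add one assumption:
\begin{itemize}
\item[OPT] $f$ is convex and $C^2$, and $\nabla f(\Ub)=p\,(-(1+F),\,1)$ for some $p>0$.
\end{itemize}
Condition OPT says that a higher level is desirable, and that the price $p$ of water balances this benefit at $\Ub$. Two examples are
\[
f_{\rm lin}=q-(1+F)h,\qquad f_{\rm quad}=(h-H^*)^2+\frac{2(H^*-1)}{1+F}\,q\quad(H^*>1).
\]
The discrete problem satisfies the conditions BND, ICO, HBC, QBC, and OBJ of \cite{BPV}.

\subsection{The continuous problem}

Define the rating curve $\Psi(h)=h(F-2+2\sqrt h)$. It is strictly convex, with $\Psi(1)=F$ and $\Psi'(1)=1+F$. A boundary version of the invariant region argument of \cite{LPT} solves the continuous problem.

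\begin{proposition}\label{prop:cont}
Every admissible flow satisfies $q\ge\Psi(h)-C\nu$ at the gate. Under OPT, therefore, $\inf J\ge Tf(\Ub)-C\nu$. If $\nu=0$, then $\inf J=Tf(\Ub)$, and the constant control is the only optimal one.
\end{proposition}

\begin{proof}
Choose $C_0$ with $|\mathcal F|\le C_0\nu h$ on $\mathcal K$. Use \eqref{eq:lpt} with $g(\xi)=(k-\xi)_+^2$. Then $\eta\ge0$, with equality exactly when $v-2\sqrt h\ge k$. Moreover, $|\psi|\le\Lambda\eta$ and $\partial_k\eta=-h\eta_q\ge0$. Let $k=F-2-C_0\nu t$. Approximating $k$ by piecewise constant functions gives
\[
\eta_t+\psi_x\le-\partial_k\eta\,\bigl(\mathcal F/h+C_0\nu\bigr)\le0.
\]

We claim that $\psi\le0$ at the gate. This is clear where $\eta=0$, so suppose that $v-2\sqrt h<k$. If $v>-k$, then $v>1$ and $2\sqrt h>v-k>2$, which contradicts $q\le q_+\le1$. Hence $v\le-k$. On the support of the integrand in \eqref{eq:lpt} we then have $v+\sqrt h\,z\le(v+k)/2\le0$, and the claim follows.

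Consequently $\int_0^{L-\Lambda t}\eta\,dx$ does not increase. It vanishes at $t=0$, so $v-2\sqrt h\ge k$ near the gate, and by LEN the trace satisfies this inequality for almost all $t<T$. This is the first assertion. The others follow from
\begin{equation}\label{eq:tangent}
f(U)-f(\Ub)\ge p\bigl(q-F-(1+F)(h-1)\bigr)\ge p\bigl(q-\Psi(h)\bigr),
\end{equation}
in which the second inequality is strict unless $h=1$.
\end{proof}

\subsection{Chattering boundary layers}

We now let the gate discharge alternate between $F+\eps$ and $F-\eps$. The response is described by three numbers: a decay factor $\rho$, an amplitude $\alpha$, and a mean rise $\kappa$. Put $\omega=1$ if $F>0$, and $\omega=\rho$ if $F<0$. Define $\rho\in(-1,1)$ and $\alpha>0$ by
\begin{equation}\label{eq:rho}
\alpha=\tfrac12\sigma(1-\rho),\qquad \rho+2F\alpha\omega=(1+F^2)\alpha^2.
\end{equation}
The next proof shows that there is exactly one such pair. Define $\kappa$ by
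\begin{equation}\label{eq:kappa}
(1-F^2)\,\kappa=\frac{\alpha^2}{2}-(\omega-F\alpha)\Bigl(\frac{2\rho}{1+\rho}-F\alpha\Bigr).
\end{equation}
Let $X_r$ be the space of sequences with finite norm $\sup_ir^{-i}|y_i|$.

\begin{lemma}\label{lem:layer}
There are $r\in(0,1)$ and a smooth curve $\eps\mapsto(m,a,b)\in X_r^3$, defined near $\eps=0$ and vanishing there, such that $b_0=\eps$ and
\begin{equation}\label{eq:layer}
h_i^j=1+m_i+(-1)^ja_i,\qquad q_i^j=F+(-1)^jb_i
\end{equation}
solves \eqref{eq:mass}--\eqref{eq:mom} with $\nu=0$ for all $i\ge1$ and all $j$. Moreover,
\[
a_1=\alpha_K\eps+O(\eps^2),\qquad m_1=\kappa_K\eps^2+O(\eps^3),
\]
where $(\alpha_K,\kappa_K)\to(\alpha,\kappa)$ as $K\to\infty$.
\end{lemma}

\begin{proof}
The mass balance is equivalent to $a=-\frac12\sigma Db$. The momentum equation splits into a part independent of $j$ and a part proportional to $(-1)^j$. These define a smooth map of $(m,b)$ into $X_r^2$, with linear parts
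\[
\sigma(1-F^2)Gm\qquad\text{and}\qquad 2b-2\sigma FD_sb+\sigma(1+F^2)Ga.
\]
The first is invertible on $X_r$. The $i$th entry of the second is $(\Phi(\mathsf S)b)_{i-1}$, where $(\mathsf Sb)_i=b_{i+1}$ and
\[
\Phi(z)=2z+2\sigma F(1-z)\bigl(s+(1-s)z\bigr)-\tfrac12\sigma^2(1+F^2)(1-z)^2.
\]
For every $s\in[0,1]$ we have $\Phi(1)=2$ and $\Phi(-1)\le-2(1-\sigma|F|)^2-2\sigma^2<0$. Hence $\Phi(z)=(z-\rho_K)(\phi_0-\phi_1z)$ with $|\rho_K|<1$ and $|\phi_1|<|\phi_0|$. Choose $r\in(|\rho_K|,1)$. Then $\phi_0-\phi_1\mathsf S$ is invertible on $X_r$, and $\mathsf S-\rho_K$ is invertible once $b_0$ is prescribed. The implicit function theorem provides the curve, with $b_i=\eps\rho_K^i+O(\eps^2r^i)$ and $m=O(\eps^2)$.

The coefficients $\alpha_K$ and $\kappa_K$ depend continuously on $s(F)$ and $s'(F)$. It therefore suffices to compute them for $s'(F)=0$, with $s=1$ if $F>0$ and $s=0$ if $F<0$. The equation $\Phi(\rho)=0$ is then \eqref{eq:rho}. To second order, the mean momentum equation is
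\[
(1-F^2)(Gm)_i+2(b_i-F\hat a_i)\bigl((D_sb)_i-F(Ga)_i\bigr)-\hat a_i(Ga)_i=0,
\]
where $\hat a_i=\frac12(a_i+a_{i+1})$. The last term has a minus sign because the two factors of the pressure term belong to consecutive time steps. To first order,
\[
\bigl(b_i,\ \hat a_i,\ (D_sb)_i,\ (Ga)_i\bigr)=\eps\rho^{i-1}\bigl(\rho,\ \tfrac12\alpha(1+\rho),\ \omega(\rho-1),\ \alpha(\rho-1)\bigr).
\]
Summing over $i\ge1$, with $\sum(Gm)_i=-m_1$ and $\sum\rho^{2i-2}=1/(1-\rho^2)$, gives \eqref{eq:kappa}.
\end{proof}

If $\kappa>0$, chattering raises the mean level without changing the mean discharge. By Proposition \ref{prop:cont} and the convexity of $\Psi$, no frictionless admissible flow does this. The scheme does so over a wide range of parameters.

\begin{proposition}\label{prop:sign}
If $F\ge1/5$, then $\kappa>0$ for every $\sigma$ allowed by STB. For fixed $F$ and $\sigma\to0$, we have $\alpha\sim\sigma/2$ and
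\[
(1-F^2)\kappa=\begin{cases}5F\alpha+O(\alpha^2),&F>0,\\ (\frac12-F^2)\alpha^2+O(\alpha^3),&F<0.\end{cases}
\]
\end{proposition}

\begin{proof}
We have $\alpha<\sigma$. By \eqref{eq:rho}, $\rho=-2F\alpha+O(\alpha^2)$ if $F>0$, and $\rho=O(\alpha^2)$ if $F<0$. The expansions follow from \eqref{eq:kappa}.

Let $F\ge1/5$. Then $\alpha$ is the positive root of $(1+F^2)\alpha^2+2(\sigma^{-1}-F)\alpha-1$. By STB this polynomial is positive at $1/F$, so $z:=F\alpha$ and $y:=1-z$ lie in $(0,1)$. With $X:=1+\rho=\alpha^2+y^2$, formula \eqref{eq:kappa} becomes
\begin{equation}\label{eq:X}
(1-F^2)\kappa=\frac X2+\frac{2y}{X}-y-\frac32y^2.
\end{equation}
The right side is at least $\sqrt y\,(2-\sqrt y-\frac32y^{3/2})$, which is positive for $y\le4/5$.

If $y>4/5$, then $\alpha\le5z$ gives $X\le X_z:=1-2z+26z^2<1.64<2\sqrt y$. The right side of \eqref{eq:X} decreases in $X$ on $(0,2\sqrt y)$, and at $X_z$ it equals
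\[
\frac{z}{2X_z}\bigl(10-93z+110z^2+598z^3\bigr).
\]
The cubic is convex for $z\ge0$, and there its tangent at $z=0.175$ exceeds $0.22+0.44z$. It is therefore positive.
\end{proof}

\begin{remark}
The second-order change of level is a discrete counterpart of the radiation stress of water waves \cite{LS}. Its wrong sign is caused by the time lag. If $e_i$ and $\hat h_i$ are evaluated at time $j$, the same computation gives $\rho=2F\alpha\omega+(1-F^2)\alpha^2$, and \eqref{eq:kappa} with $-\alpha^2/2$ in place of $\alpha^2/2$. Both factors of the product in \eqref{eq:kappa} are then positive, so that $\kappa<0$.
\end{remark}

\subsection{Non-convergence analysis}

The layer \eqref{eq:layer} has to be reached from the uniform initial state, and it has to persist for a number of steps proportional to $N$. We achieve both by raising the amplitude slowly. Let $\eps_j=\bar\eps j/n$, and let $W^j$ be \eqref{eq:layer} at time $j$ with amplitude $\eps_j$, restricted to the grid and with $q_N$ replaced by $F$.

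\begin{proposition}\label{prop:shadow}
For every sufficiently small $\bar\eps>0$, every $\nu\in[0,1]$, and all large $N$, the control $q_0^j=F+(-1)^j\eps_j$ generates a discrete flow $U$ with
\[
\max_{j\le n}\|U^j-W^j\|\le CN^{-1/2}.
\]
\end{proposition}

\begin{proof}
The change of amplitude and the source term each leave a residual $O(r^i/N)$, and the replacement of $q_N$ leaves a residual $O(r^N)$ at $i\ge N-1$. After slightly increasing $r<1$, we thus have
\[
|R_i^j|\le Cr^i/N,\qquad [W-\Ub]_i\le C\bar\eps r^i,
\]
with $C$ independent of $\bar\eps$.

Let $V=U-W$ and $Y=\|V^j\|+\|V^{j-1}\|$. The quantity $\cD$ controls the spatial differences of $V$, and its values at the gate, at both time levels. Summing differences of $V$, or of its square, outward from the gate gives
\[
\sum_i[\nabla V]_i^2\le C\cD,\qquad [V]_i^2\le Ci\,\cD,\qquad [V]_i^2\le CY\cD^{1/2}.
\]
With Lemma \ref{lem:rem}, these inequalities yield
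\[
\sum_i|\varrho_i||V_i^j|+\|\varrho\|^2\le C\Bigl(\frac{\cD^{1/2}}{N}+(\bar\eps+Y^2)\cD+Y^{3/2}\cD^{3/4}+\frac{Y^2}{N}+\frac1{N^2}\Bigr).
\]
If $\bar\eps$ and $Y$ are small, Young's inequality and Lemma \ref{lem:energy} give
\begin{equation}\label{eq:gron}
E(V^j)-E(V^{j-1})\le C\bigl(Y^2/N+Y^6+N^{-2}\bigr).
\end{equation}

We argue by induction, starting from $V^0=0$. Suppose that $\|V^k\|\le N^{-1/4}$ for all $k<j$. By Lemma \ref{lem:step}, $U^j$ exists and $Y\le C(\|V^{j-1}\|+1/N)\le CN^{-1/4}$. Hence $Y^6\le CY^2/N$, and \eqref{eq:gron} becomes
\[
E(V^j)\le(1+C/N)E(V^{j-1})+CN^{-2}.
\]
The same holds at all earlier steps. Since $j\le CN$, we obtain $\|V^j\|\le CN^{-1/2}$, which closes the induction for large $N$.
\end{proof}

The net cost of chattering is measured by
\begin{equation}\label{eq:Gamma}
\Gamma:=-p(1+F)\,\kappa+\tfrac12\,(\alpha,1)\,\nabla^2f(\Ub)\,(\alpha,1)^T.
\end{equation}

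\begin{theorem}\label{thm:gate}
Assume SUB, STB, LEN, UPW, and OPT, and suppose that $\Gamma<0$. Then there are $\gamma>0$ and $\nu_0>0$ such that
\[
\limsup_{N\to\infty}\ \inf J_N\le\inf J-\gamma\qquad\text{for all }\nu\in[0,\nu_0].
\]
The gap is realized by discrete flows that stay in any prescribed neighborhood of $\Ub$, with $\gamma$ and $\nu_0$ depending on that neighborhood.
\end{theorem}

\begin{proof}
Let $\bar f(\eps)$ be the average of $f(h_1^j,q_0^j)$ over the two phases of \eqref{eq:layer}. By Lemma \ref{lem:layer},
\[
\bar f(\eps)=f(\Ub)+\Gamma_K\eps^2+o(\eps^2),
\]
where $\Gamma_K$ is \eqref{eq:Gamma} with $\alpha_K$ and $\kappa_K$. By UPW, $\Gamma_K<0$. The flows of Proposition \ref{prop:shadow} satisfy
\[
\lim_{N\to\infty}J_N=\int_0^T\bar f(\bar\eps t/T)\,dt=Tf(\Ub)+\tfrac13T\Gamma_K\bar\eps^2+o(\bar\eps^2).
\]
For a small fixed $\bar\eps$, this limit equals $Tf(\Ub)-2\gamma$ with $\gamma>0$ independent of $\nu$. By Proposition \ref{prop:cont}, $\inf J\ge Tf(\Ub)-\gamma$ for small $\nu$.
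\end{proof}

\begin{corollary}
The inequality $\Gamma<0$, and hence the gap, holds in the following cases:
\begin{enumerate}
\item $f_{\rm quad}$ with any $H^*>1$, any $0<F<1$, and all sufficiently small $\sigma$;
\item $f_{\rm lin}$ with $1/5\le F<1$ and every $\sigma$ allowed by STB;
\item $f_{\rm lin}$ with $-1/\sqrt2<F<0$ and all sufficiently small $\sigma$.
\end{enumerate}
In cases 2 and 3 it also holds for $f_{\rm quad}$ with $H^*-1>\alpha^2/(2\kappa)$.
\end{corollary}

\begin{proof}
We have $\Gamma=-(1+F)\kappa$ for $f_{\rm lin}$, and $\Gamma=\alpha^2-2(H^*-1)\kappa$ for $f_{\rm quad}$. Apply Proposition \ref{prop:sign}.
\end{proof}

\begin{remark}
Averaging the output does not repair it. Let $\nu=0$, and take any discrete flows with $J_N-\inf J_N\to0$. By Theorem \ref{thm:gate} and \eqref{eq:tangent}, the time average of $q_0-F-(1+F)(h_1-1)$ is eventually below a negative constant. For admissible flows the corresponding average is nonnegative. Hence no subsequence of the gate values converges, even weakly, to those of an admissible flow.
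\end{remark}

\subsection{Numerical example}

Table \ref{tab:values} evaluates \eqref{eq:rho} and \eqref{eq:kappa}. The last column is the shortfall $H^*-1$ above which Theorem \ref{thm:gate} applies to $f_{\rm quad}$. In the first row, for a channel $5$ m deep, this is about $13$ cm. The last row approximates the parameters of the example in \cite{BPV}. There $\kappa<0$, and the theorem makes no statement.

\begin{table}[ht]
\centering
\caption{Boundary layer coefficients.}\label{tab:values}
\begin{tabular}{rrrrrr}
\hline
$F$&$\sigma$&$\alpha$&$\rho$&$\kappa$&$\alpha^2/(2\kappa)$\\
\hline
$0.2$&$0.1$&$0.051$&$-0.018$&$0.049$&$0.026$\\
$0.5$&$1.6$&$4/5$&$0$&$56/75$&$3/7$\\
$0.3$&$4.0$&$1.005$&$0.498$&$0.276$&$1.83$\\
$-0.06$&$1.0$&$0.411$&$0.178$&$0.018$&$4.66$\\
$-0.06$&$4.2$&$0.760$&$0.638$&$-0.276$&--\\
\hline
\end{tabular}
\end{table}

\section{Application to level control along the reach}\label{sec:reach}

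A boundary layer has vanishing weight in an objective that sums over all nodes. We now show that such objectives can fail to converge as well. Let $\nu=0$, and for a target $H^d(x,t)$ put
\[
J=\int_0^T\!\!\int_0^L(h-H^d)^2\,dx\,dt,\qquad
J_N=\Delta x\,\Delta t\sum_{i,j}\bigl(h_i^j-H^d((i-\tfrac12)\Delta x,\,j\Delta t)\bigr)^2.
\]
We take $-2/3<F<1$, $F\ne0$, and
\[
\sigma=1/S,\qquad S=F+w,\qquad w=1+\eps,
\]
with $\eps>0$ small. Condition STB then holds, also at $\eps=0$.

\subsection{A discrete bore}

We look for a bore that moves one cell per time step, that is, at speed $S$. As in Majda and Ralston \cite{MR}, we find it on a center manifold. Its momentum defect is an instance of the source term identified by Hou and LeFloch \cite{HL}. We will need both the sign and the size of this defect.

\begin{lemma}\label{lem:bore}
For small $\eps>0$ there is a profile $(h_k,q_k)_{k\in\mathbb Z}$, within $O(\eps)$ of $\Ub$, such that $(h_{i-j},q_{i-j})$ solves \eqref{eq:mass}--\eqref{eq:mom} for all $i$ and $j$. It tends to $\Ub$ geometrically as $k\to\infty$, and to a state $U_L=(h_L,Sh_L-w)$ with $h_L>1$ as $k\to-\infty$. Its momentum defect satisfies
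\[
\mathcal A:=\tfrac12(h_L^2-1)-w^2(1-1/h_L)\ge c\,\eps^3,
\]
with $c$ independent of $\eps$.
\end{lemma}

\begin{proof}
The mass balance holds if $q_k=Sh_{k+1}-w$. Put $d_k=h_k-h_{k+1}$. Then $S-v_k=(w+\frac12Sd_k)/\hat h_k$, and the momentum equation becomes
\begin{equation}\label{eq:profile}
\hat h_kd_{k-1}=(S-v_k)^2d_k+\beta_k(d_k-d_{k+1}),\qquad \beta_k:=2Sv_k(1-s(q_k)).
\end{equation}
This defines a smooth map $(h_k,d_k,d_{k+1},\eps)\mapsto(h_{k-1},d_{k-1},d_k,\eps)$, which fixes every point $(h,0,0,\eps)$. At $(1,0,0,0)$ its eigenvalues are $1,1,1$, and $\beta=2F(1+F)(1-s(F))$. By UPW, $0<|\beta|\le1/2$.

The center manifold theorem \cite{Shub} provides a locally invariant $C^4$ manifold that is tangent to $\{d_{k+1}=d_k\}$ and contains all nearby fixed points. On it, with $y_k=h_k-1$, we have $d_{k-1}=\lambda(y_k,d_k,\eps)\,d_k$ for a $C^2$ function $\lambda$ close to $1$. Linearizing \eqref{eq:profile} at a fixed point gives
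\[
\lambda=w^2/h^3+\bigl(\beta+O(|y|+\eps)\bigr)(1-1/\lambda)\qquad\text{when }d=0.
\]
Therefore
\begin{equation}\label{eq:ratio}
\lambda=1+\frac{2\eps-3y}{1-\beta}+O(|d|+y^2+\eps^2).
\end{equation}
For $\eps>0$, the fixed point $y=d=0$ of the reduced planar map has eigenvalues $1$ and $\lambda>1$. Take an orbit on the branch $d>0$ of its strong unstable curve \cite{Shub}. It converges geometrically as $k\to\infty$.

Suppose that $0<y_l\le2\eps$ and $0<d_l\le2\eps^2$ for all $l\ge k$, as is the case for large $k$. Summing $d_{l-1}-d_l=(\lambda-1)d_l$ over $l\ge k$, with $\sum d_l=y_k$ and $\sum y_ld_l=\frac12y_k^2+O(\eps^2y_k)$, gives
\begin{equation}\label{eq:parabola}
d_{k-1}=y_k\Bigl(\frac{2\eps-\frac32y_k}{1-\beta}+O(\eps^2)\Bigr).
\end{equation}
Thus $d_{k-1}\le\frac43\eps^2+O(\eps^3)$. Also $d_{k-1}=\lambda d_k>0$, which forces $y_k\le\frac43\eps+O(\eps^2)$. The assumed bounds therefore hold at $k-1$, and by induction for all $k$. So $h_k$ increases to a limit $h_L$ as $k\to-\infty$, and \eqref{eq:parabola} gives $h_L=1+\frac43\eps+O(\eps^2)$. It also gives $d_{k-1}\ge c\eps^2$ while $\eps/3\le y_k\le\eps$, whence $\sum d_k^2\ge c\eps^3$.

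Finally, sum \eqref{eq:profile} over $k$. Since $\sum\hat h_kd_k=\frac12(h_L^2-1)$ and $\sum d_k/(h_kh_{k+1})=1-1/h_L$, we find
\[
\mathcal A=\sum_k\tfrac12d_{k-1}(d_{k-1}+d_k)+\sum_kd_k\Bigl((S-v_k)^2-\frac{w^2}{h_kh_{k+1}}\Bigr)+\sum_kd_k(\beta_k-\beta_{k-1}).
\]
By \eqref{eq:ratio}, $d_{k-1}=(1+O(\eps))d_k$. Moreover, $q_k-q_{k-1}=-Sd_k$ and $v_k-v_{k-1}=-(1+O(\eps))d_k$. Hence $\mathcal A=(A_0+O(\eps))\sum d_k^2$, where the three sums contribute
\[
A_0=1+(1+F)+2(1+F)\bigl(F(1+F)s'(F)-(1-s(F))\bigr).
\]
As $K\to\infty$, this tends to $2+F$ if $F>0$, and to $-F$ if $F<0$. By UPW, $A_0>0$.
\end{proof}

For $0<\tau<T$, let $t_0=T-\tau$. Let $U'$ equal $U_L$ for $x<S(t-t_0)$, and $\Ub$ elsewhere. Both states satisfy $q=Sh-w$, and hence $\Pi-Sq=w^2/h+h^2/2-Sw$. It follows that
\begin{equation}\label{eq:defect}
h'_t+q'_x=0,\qquad q'_t+\Pi(U')_x=-\mathcal A\,\delta_0\bigl(x-S(t-t_0)\bigr),
\end{equation}
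where $\delta_0$ is the Dirac mass.

\begin{proposition}\label{prop:bore}
Fix a small $\eps>0$. If $\tau$ is sufficiently small, there are discrete flows, within $O(\eps)$ of $\Ub$, along which $J_N\to J(U')$ for every continuous target.
\end{proposition}

\begin{proof}
Let $n_0=\lfloor t_0/\Delta t\rfloor$. Let $W_i^j$ be the profile at $k=i-j+n_0$, except that $W^0=\Ub$ and $q_N^j=F$. Use its gate discharge as the control. If $r<1$ is a decay rate of the profile, then $\|R^j\|\le Cr^{n_0}$, because $N\ge n$ by LEN.

For $j\le n_0$ we have $[W-\Ub]_i\le Cr^{n_0-j}$. As long as $\|V^{j-1}\|\le1/N$, Lemmas \ref{lem:step}--\ref{lem:energy} give
\[
E(V^j)\le\bigl(1+Cr^{n_0-j}+C/N\bigr)E(V^{j-1})+Cr^{n_0}.
\]
The product of the factors over $j\le n_0$ is bounded. By induction, $\|V^j\|^2\le Cnr^{n_0}$ for $j\le n_0$ and large $N$.

For the remaining steps, Lemma \ref{lem:step} alone gives $\|V^j\|\le C(2C_1)^{n-n_0}(nr^{n_0})^{1/2}$, as long as this bound is small. Choose $\tau$ so that $(2C_1)^\tau r^{(T-\tau)/2}<1$. The bound then tends to zero. Since $W$ converges boundedly and almost everywhere to $U'$, the claim follows.
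\end{proof}

\subsection{Non-convergence analysis}

It remains to find a target for which a smooth flow is optimal among flows that conserve momentum, but is beaten by $U'$. The optimality certificate uses the convexity of $\Pi$, in the spirit of Brenier \cite{Brenier}.

\begin{theorem}\label{thm:reach}
Assume SUB, LEN, and UPW, with $F>-2/3$ and $\nu=0$. There is $\sigma_0<1/(1+F)$ such that, for every Courant number $\sigma\in(\sigma_0,1/(1+F))$, some $C^\infty$ target $H^d$ has the following properties:
\begin{enumerate}
\item $J$ has exactly one minimizer among admissible flows, and it is $C^\infty$ and subcritical;
\item $\limsup_{N\to\infty}\inf J_N<\min J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eps$ small, and then $\tau$ as in Proposition \ref{prop:bore}. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/4,\infty)$. Let $U^*=(h^*,\Psi(h^*))$ be the simple wave with
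\[
h^*(0,t)=1+(h_L-1)\,\zeta\bigl((t-t_0)/\tau\bigr).
\]
It is constant along straight characteristics of speed $\Psi'(h^*)\ge1+F$. For small $\eps$ these do not meet up to time $T$, and by scaling the required smallness does not depend on $\tau$. So $U^*$ is a smooth subcritical admissible flow.

Consider the window
\[
I\times I':=\bigl(\tfrac18(1+F)\tau,\ \tfrac14(1+F)\tau\bigr)\times\bigl(T-\tfrac14\tau,\ T\bigr).
\]
During $I'$, both the simple wave and the bore have passed $I$. In the window, therefore, $U'=U_L$ and $U^*=U_0:=(h_L,\Psi(h_L))$. Let $v_0$ be the velocity of $U_0$. The remainder of $\Pi$ after linearization at $U_0$ is
\[
\Pi(U|U_0)=\tfrac12(h-h_L)^2+h(v-v_0)^2\ge0.
\]
The discharges of $U_L$ and $U_0$ both equal $F+(1+F)(h_L-1)+O(\eps^2)$. By Lemma \ref{lem:bore}, for small $\eps$,
\begin{equation}\label{eq:compare}
\Pi(U_L|U_0)\le C\eps^4<\mathcal A.
\end{equation}

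Let $\varphi=\chi(t)\xi(x)$, where $\xi(0)=\xi'(0)=0$, and where $\xi''$ and $\chi$ are smooth nonnegative functions of integral one, supported in $I$ and $I'$. Let $Z$ be the product of
\[
\varphi_{tt}+2v_0\varphi_{xt}-(h_L-v_0^2)\varphi_{xx}
\]
and a smooth function of $x$ that equals $1$ on $[0,L/3]$ and $0$ on $[L/2,L]$. The target is $H^d=h^*-MZ$, with $M>0$ to be chosen.

Let $U$ be an admissible flow or $U'$, and write $(a,b)=U-U^*$. Then
\[
a_t+b_x=0,\qquad b_t+\bigl(\Pi(U)-\Pi(U^*)\bigr)_x=\Sigma,
\]
where $\Sigma=0$ in the first case and $\Sigma$ is the source in \eqref{eq:defect} in the second. By \eqref{eq:speed} and LEN, $(a,b)$ vanishes for $L/3<x<2L/3$. On $x<L/2$ we may therefore test the first equation with $\varphi_t+2v_0\varphi_x$ and the second with $\varphi_x$. In the window, which contains the support of $\varphi_{xx}$,
\[
\Pi(U)-\Pi(U^*)=(h_L-v_0^2)a+2v_0b+\Pi(U|U_0).
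\]
Subtracting the two tested equations thus gives $\iint aZ=\iint\varphi_{xx}\Pi(U|U_0)+\langle\Sigma,\varphi_x\rangle$, and so
\begin{equation}\label{eq:cert}
J(U)-J(U^*)=\iint a^2+2M\iint\chi\,\xi''\,\Pi(U|U_0)+2M\langle\Sigma,\chi\xi'\rangle.
\end{equation}

For an admissible flow, the right side is at least $\iint a^2$. If it vanishes, then $a=0$, and the mass balance and the boundary condition at $x=L$ give $b=0$. This proves the first assertion.

For $U=U'$, we have $\xi'=1$ on the bore during $I'$, and \eqref{eq:cert} becomes
\[
J(U')-J(U^*)=\iint(h'-h^*)^2+2M\bigl(\Pi(U_L|U_0)-\mathcal A\bigr).
\]
By \eqref{eq:compare}, this is negative for large $M$. Proposition \ref{prop:bore} now gives the second assertion.
\end{proof}

\begin{remark}
Theorem \ref{thm:reach} includes the layout of the example in \cite{BPV}: a fixed inflow, a controlled outlet, and a sum of squared level deviations. It is more restrictive than Theorem \ref{thm:gate} in three respects. It requires a frictionless channel, it covers a short interval of Courant numbers, and its target varies in space and time and may lie far from any attainable level.
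\end{remark}

\section{Conclusions}

We have shown that a smooth and subcritical optimal flow does not guarantee that the semi-implicit scheme of \cite{BPV} yields the right optimal value. At a gate, the lagged coefficients let a chattering control raise the mean level above what the shallow water equations allow, by the amount given in \eqref{eq:kappa}. Along the reach, a discrete bore loses momentum, and a least-squares objective can reward the loss. The discrete flows that exploit these errors are wet, subcritical, and uniformly close to the initial state, so a check on depths or Froude numbers would not reject them.

Both results concern the discrete problem itself, and hence apply to every method that solves it globally. They do not show that the particular solutions computed in \cite{BPV,BP} are inaccurate. We have not determined the limit of the discrete optimal values, nor whether limits on the rate of gate movement restore convergence.

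\end{document}
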